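# Geometric Rescaling Exponentiates Degree: Tight Bounds for Polynomial Additive Models on Max–Min Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPAM-Linear model of Dubey, Radenovic and Mahajan takes the $l$-th root of every feature before forming interactions of order $l$. We determine what this *geometric rescaling* costs on all functions built from maxima and minima of features. Let such a function depend on at least two features, let $D$ be the approximate degree of its Boolean restriction, and let $\varepsilon$ be below an absolute constant. For uniform error $\varepsilon$ on $[0,1]^d$, ordinary polynomials need degree $\Theta(D/\varepsilon)$. With unrestricted ranks, SPAM-Linear needs degree $\exp\Theta(D/\varepsilon)$ and total coefficient weight $\exp\exp\Theta(D/\varepsilon)$. All constants are absolute. In particular, its degree is $\exp\Theta(\sqrt d/\varepsilon)$ for the maximum and $\exp\Theta(d/\varepsilon)$ for the median. The lower bounds come from a dimension-free collapse: a rescaled model of degree $k$ that is bounded by one on the cube is $\delta$-close, on $[1/2,1]^d$, to an ordinary polynomial of degree $O(\log(2k/\delta))$.

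## 1 Introduction

Polynomial models let a practitioner trade interpretability for accuracy by choosing the degree. Scalable Polynomial Additive Models (SPAM; Dubey et al., 2022) make this practical through low-rank weight tensors. They come with a universal approximation result (their Proposition 2) and an excess risk bound controlled by the norms of the parameters (their Theorem 1).

The approximation result concerns ordinary polynomials. The model used in their experiments and user study, SPAM-Linear, replaces each product of features by a geometric mean, so that interactions of different orders have comparable scale. It is natural to ask how much of the guarantee survives this change.

One obstruction is immediate. Apart from its bias, a rescaled model is homogeneous of degree one, so it cannot approximate every continuous function. This obstruction does not touch the maximum, the median, or any rule that combines concept scores by "and" ($\min$) and "or" ($\max$), since all of these are homogeneous. We show that SPAM-Linear can approximate every such rule, and we find the price.

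Our contributions are:

1. **Degree collapse.** A model of degree $k$ and total coefficient weight $W$ that is bounded on $[0,1]^d$ is approximated on $[1/2,1]^d$, to any fixed relative accuracy, by an ordinary polynomial of degree $O(1+\log\min\{k,\log(e+W)\})$. The dimension and the ranks play no role (Theorem 1).
2. **Lower bounds for every max–min function.** If the function depends on at least two features and the uniform error $\varepsilon$ is below an absolute constant, the degree must be exponential in $D/\varepsilon$ and the weight doubly exponential. The weight bound holds at every degree (Theorem 2a).
3. **A matching construction.** One model attains both bounds up to the constant multiplying $D/\varepsilon$, with no logarithmic loss in $d$ or $\varepsilon$. Without rescaling, the optimal degree is $\Theta(D/\varepsilon)$ (Theorem 2b, c).
4. **Risk lower bounds.** The same lower bounds hold for mean absolute error under a worst-case distribution. Under the uniform distribution on the square, a model of weight at most $\sqrt n$ has mean absolute error $\Omega((\log\log n)^{-2})$ on $\min(x_1,x_2)$ (Theorem 3).

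## 2 Related Work

**Polynomial Additive Models.** Geometric rescaling was proposed by Dubey et al. (2022) and adopted in the tensor models of Chen et al. (2024). We are not aware of published approximation rates for rescaled models. Our lower bounds use only the expanded form of a model, so they hold for any factorization of its weight tensors.

**Weighted and Homogeneous Approximation.** The closest analytic precedent is polynomial approximation with weight $e^{-|t|}$. There, degree $n$ gives a rate of only $1/\log n$ (Freud et al., 1978; Lubinsky, 2006), and the Markov factor is of order $\log n$ (Nevai and Totik, 1986). Bizeul and Klartag (2025) prove a sharp $L^2$ inequality on the line and upper bounds for product measures. Our logarithm has the same one-dimensional origin.

The order-$k$ part of SPAM-Linear is a homogeneous polynomial in $x^{1/k}$. Approximation by homogeneous polynomials on convex surfaces has been studied in fixed dimension (Varjú, 2007; Benko and Kroó, 2009; Kroó, 2023). We obtain matching bounds for individual functions, uniformly in the dimension, allowing all orders together and also controlling the coefficients. The use of Blaschke products in Lemmas 2 and 4 is a standard method of Müntz theory (see Ganelius and Newman, 1976).

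**Approximate Degree.** This measure was introduced by Nisan and Szegedy (1994) and is surveyed by Bun and Thaler (2022). Lemma 3 is a dilation argument, in the same spirit as one used by Pednekar and Podder (2026). Lemma 5 borrows from Sherstov (2013) the idea of sharing one truncation budget among all variables. His robust polynomials can be large away from Boolean inputs (see Ben-David et al., 2018). We need control at every input, and therefore use a different truncation. Our schedule of errors across scales resembles that of Høyer et al. (2003).

## 3 The Cost of Geometric Rescaling

**Setup and Notation.** Scalar functions act on vectors coordinatewise, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. Features lie in $[0,1]^d$, as in the experiments of Dubey et al. A *model of degree $k$* is a SPAM-Linear function with arbitrary ranks:

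$$
P(x)=b+\sum_{l=1}^k\sum_{i=1}^{r_l}\lambda_{li}\langle u_{li},x^{1/l}\rangle^l=b+\sum_{\alpha\in A_k}c_\alpha x^\alpha. \tag{1}
$$

Here $A_k$ consists of the vectors $\alpha\ge0$ with $\sum_i\alpha_i=1$ and $l\alpha\in\mathbb Z^d$ for some $1\le l\le k$. Every sum on the right is a model, because $l$-th powers of linear forms span the forms of degree $l$. The formula defines $P$ on the whole nonnegative orthant. The *weight* and *effective degree* of $P$ are

$$
W(P)=\sum_\alpha|c_\alpha|,\qquad \sigma(P)=1+\log\min\{k,\ \log(e+W(P))\}.
$$

**Motivation.** For $v\in[0,1]^d$, the function $P(e^{tv})-b$ is a sum of exponentials $e^{\mu t}$ with $\mu\in[0,1]$. If $P$ is bounded on the cube, homogeneity limits the growth of this sum in *both* directions of $t$. Rapid variation near $t=0$ must then come from cancellation that persists along the entire real line. The results below measure the cost of that cancellation. Proofs are in Appendix A.

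### 3.1 Degree Collapse

**Theorem 1.** *Let $P$ be a model with $|P|\le B$ on $[0,1]^d$, where $B\ge1$, and let $0<\delta<1$. There is an ordinary polynomial $Q$ such that $|P-Q|\le\delta$ on $[1/2,3/2]^d$ and*

$$
\deg Q\le C\big(\sigma(P)+\log(B/\delta)\big).
$$

Doubling the effective degree therefore requires, roughly, squaring both $k$ and $\log W$. The next theorem shows that the linear dependence on $\sigma(P)$ is optimal.

### 3.2 Tight Bounds for Max–Min Functions

For a nonconstant monotone $g:\{0,1\}^d\to\{0,1\}$, define

$$
f_g(x)=\max_{v:\,g(v)=1}\ \min_{i:\,v_i=1}x_i,\qquad x\in\mathbb R^d.
$$

These are exactly the functions obtained from the coordinates by repeated maxima and minima. The function $f_g$ agrees with $g$ on Boolean inputs, and $f_g(\phi(x))=\phi(f_g(x))$ for every increasing scalar function $\phi$. The *approximate degree* of $g$ is the least degree of a polynomial within $1/3$ of $g$ on $\{0,1\}^d$.

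**Theorem 2.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $g$ be monotone, depend on at least two variables, and have approximate degree $D$. Let $0<\varepsilon\le\varepsilon_0$, and measure error uniformly on $[0,1]^d$.*

*(a) Every model of degree $k$ within $\varepsilon$ of $f_g$ satisfies*

$$
k\ge e^{cD/\varepsilon}\qquad\text{and}\qquad W(P)\ge\exp\big(e^{cD/\varepsilon}\big).
$$

*(b) Some model within $\varepsilon$ of $f_g$, with no bias and only terms of order $k$, satisfies*

$$
k\le e^{CD/\varepsilon}\qquad\text{and}\qquad W(P)\le\exp\big(e^{CD/\varepsilon}\big).
$$

*(c) The least degree of an ordinary polynomial within $\varepsilon$ of $f_g$ lies between $cD/\varepsilon$ and $CD/\varepsilon$.*

The $j$-th largest of $d$ features corresponds to a threshold function, for which $D=\Theta(\sqrt{j(d-j+1)})$ (Paturi, 1992). This gives the following examples, for $d\ge2$ and $\varepsilon\le\varepsilon_0$.

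| Target | Ordinary degree | Rescaled degree | Rescaled weight |
|---|---|---|---|
| $\min(x_1,x_2)$ | $\Theta(1/\varepsilon)$ | $\exp\Theta(1/\varepsilon)$ | $\exp\exp\Theta(1/\varepsilon)$ |
| Maximum or minimum | $\Theta(\sqrt d/\varepsilon)$ | $\exp\Theta(\sqrt d/\varepsilon)$ | $\exp\exp\Theta(\sqrt d/\varepsilon)$ |
| Median ($d$ odd) | $\Theta(d/\varepsilon)$ | $\exp\Theta(d/\varepsilon)$ | $\exp\exp\Theta(d/\varepsilon)$ |

**Explanations.** SPAM explains a prediction through the contributions of its terms. At $x=\mathbf 1$, the absolute values of the contributions $c_\alpha x^\alpha$ sum to $W(P)$. Under the hypotheses of Theorem 2(a), a prediction close to one is thus explained by contributions of doubly exponential total size that almost entirely cancel.

**Homogeneous polynomials on the cube.** For $d\ge2$ and $\varepsilon\le\varepsilon_0$, the least positive degree of a form within $\varepsilon$ of the constant $1$ on the boundary of $[-1,1]^d$ is $\exp\Theta(\sqrt d/\varepsilon)$. Indeed, such a form of degree $k$, evaluated at $x^{1/k}$, is a model within $\varepsilon$ of $\max_i x_i$. Conversely, the model in (b) gives the form $P(y^{2k})$.

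### 3.3 Learning-Theoretic Consequences

**Theorem 3.** *(a) For $g,D,\varepsilon,c$ as in Theorem 2, there is a distribution on $[0,1]^d$ under which $\mathbb E|P(x)-f_g(x)|\ge\varepsilon/2$ for every model with $k<e^{cD/\varepsilon}$ or $W(P)<\exp(e^{cD/\varepsilon})$.*

*(b) There is an absolute constant $c'>0$ such that, for $x$ uniform on $[0,1]^2$, every model in two features satisfies*

$$
\mathbb E|P(x)-\min(x_1,x_2)|\ge c'/\sigma(P)^2.
$$

The $L_1$ version of the excess risk bound of Dubey et al. (their Appendix A.3) imposes $\|\lambda\|_1\le B_\lambda$ and $\|u_{li}\|_1\le B_u$. For $n$ samples, its leading term is

$$
2B_\lambda\Big(\sum_l B_u^l\Big)\sqrt{\log(d)/n}.
$$

Expanding (1) gives $W(P)\le B_\lambda\sum_lB_u^l$. If $d\ge2$ and the leading term is at most one, every admissible model therefore has $W(P)\le\sqrt n$. On the noiseless problem in (b), all such models have mean absolute error $\Omega((\log\log n)^{-2})$, whatever their degree, ranks or training procedure. On the problem in (a), an admissible model with error below $\varepsilon/2$ exists only if $n$ is doubly exponential in $D/\varepsilon$.

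## 4 Discussion and Conclusion

On max–min functions at small uniform error, geometric rescaling turns the required degree into its exponential and forces doubly exponential coefficients. Increasing the ranks or changing the optimizer cannot avoid this.

The results have several limits. They concern SPAM-Linear, and not SPAM-Neural, whose learned feature maps need not be homogeneous. Theorems 1 and 2 require control on the whole cube, and Theorem 3 concerns particular distributions under unclipped absolute loss. None of them conflicts with good benchmark accuracy at degrees two and three. We have not determined the ranks needed in Theorem 2(b), and we do not claim that Theorem 3(b) is tight.

## A Deferred Proofs

The proofs use five lemmas, which are proved in Section A.4 independently of the theorems. For a polynomial $p$, write $\|p\|=\max_{[0,1]^d}|p|$.

### A.1 Proof of Theorem 1

Dividing by $B$ does not increase $\sigma=\sigma(P)$, so assume $B=1$. Put $P_0=P-b$. Since $b=P(0)$, homogeneity gives $|P_0(x)|\le2\max_ix_i$ on the orthant. Expand the entire function

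$$
F(s)=P_0(e^s)=\sum_\alpha c_\alpha e^{\langle\alpha,s\rangle}=\sum_{j\ge0}F_j(s)
$$

into homogeneous polynomials $F_j$ of degree $j$.

Fix $j\ge1$, let $M=36j^2$, and take $v$ in the grid $\{0,1/M,\dots,1\}^d$. Each exponent of $\phi(t)=F(tv)$ lies in $[0,1]\cap(lM)^{-1}\mathbb Z$ for some $l\le k$. There are thus at most $2Mk^2$ distinct exponents, and their coefficients have absolute sum at most $W(P)$. Also $|\phi(t)|\le2e^{|t|}$ for real $t$. Lemma 2 with $K=4$ gives

$$
|F_j(v)|=\frac{|\phi^{(j)}(0)|}{j!}\le\frac{\big(C(\sigma+\log j)\big)^{j+1}}{j!}. \tag{2}
$$

By Lemma 1 with $\kappa=1/M$, rounding a point of the cube to the grid changes $F_j$ by at most $\frac14e^{1/3}\|F_j\|\le\frac12\|F_j\|$. Hence $\|F_j\|$ is at most twice the bound in (2). Lemma 1 and homogeneity then give $|F_j(s)|\le(2e^2)^j\|F_j\|$ for complex $s$ with $\|s\|_\infty\le2$. On that polydisc,

$$
|F(s)|\le2+\sum_{j\ge1}\frac{(C\sigma)^{j+1}+(C\log j)^{j+1}}{j!}\le e^{C'\sigma}.
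$$

If $\|\zeta\|_\infty\le3/4$, then $\|\log(\mathbf 1+\zeta)\|_\infty\le\log4<2$. So $P_0(\mathbf 1+\zeta)$ is holomorphic and bounded by $e^{C'\sigma}$ there. By Cauchy's estimate on complex lines through zero, its homogeneous Taylor part of degree $j$ is at most $e^{C'\sigma}(2/3)^j$ on $\|\zeta\|_\infty\le1/2$. Truncating at degree $C(\sigma+\log(1/\delta))$ and adding $b$ proves the theorem. ∎

### A.2 Proof of Theorem 2

**Part (a).** We have $|P|\le2$ on the cube. Theorem 1 gives a polynomial $Q$ of degree at most $C(\sigma(P)+\log(1/\varepsilon))$ within $2\varepsilon$ of $f_g$ on $[1/2,1]^d$. Since $f_g$ commutes with increasing affine maps, $4Q((3\cdot\mathbf 1+y)/4)-3$ is within $8\varepsilon$ of $f_g(y)$ on $[-1,1]^d$. Lemma 3 yields

$$
\sigma(P)+\log(1/\varepsilon)\ge cD/\varepsilon.
$$

As $D\ge1$, for small enough $\varepsilon_0$ this implies $\sigma(P)\ge2+cD/(2\varepsilon)$. Both lower bounds follow.

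**Part (b).** It suffices to obtain error $C\varepsilon$ when $\varepsilon=4^{-L}$ for an integer $L\ge1$.

Discard the variables on which $g$ does not depend. The function $g$ has a decision tree of depth $O(D^6)$ (Beals et al., 2001). Hence $d\le2^{O(D^6)}$, and $\log\log(3d)\le CD$.

We use the following notation.

- For $s\in\mathbb R^d$, put $s^+=\max(0,s_1,\dots,s_d)$, $h(s)=f_g(s)$ and $\chi(s)=\mathbb I[h(s)>0]$.
- Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.
- Let $\mathcal E(a,k)$ be the real span of the functions $e^{\langle\alpha,s\rangle}$ with $\alpha\in k^{-1}\mathbb Z_{\ge0}^d$ and $|\alpha|:=\sum_i\alpha_i\le a$. These spaces are translation invariant, and $\mathcal E(a,k)\,\mathcal E(a',k)\subseteq\mathcal E(a+a',k)$.

Let $G:[0,1]^d\to[0,1]$ be the multilinear extension of $g$. Monotonicity gives

$$
G(\psi(s))=1\ \text{ if }h(s)\ge1,\qquad G(\psi(s))=0\ \text{ if }h(s)\le-1. \tag{3}
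$$

For $0<\delta\le1/4$, standard error reduction gives a multilinear polynomial $p_\delta$ of degree at most $CD\log(1/\delta)$ within $\delta$ of $g$ on $\{0,1\}^d$ (Bun and Thaler, 2022). By multilinearity, $\|p_\delta-G\|\le\delta$.

Every application of Lemma 5 below has $n/a\le CD/\varepsilon$ and produces a denominator that is a power of two. The largest of these denominators, $k\le e^{CD/\varepsilon}$, therefore serves for all of them.

*Step 1: approximating the threshold $\chi$.* For $0\le l\le L$, set

$$
w_l=4^l\varepsilon,\qquad\delta_l=8^{-l},\qquad a_l=2^{-l-3},\qquad\Gamma_l=e^{a_ls^+}.
$$

Apply Lemma 5 to $p_{\delta_l/4}$ with $a=a_lw_l$ and $n=C2^lD$, for a large integer $C$. Then $n/a=8CD/\varepsilon$. Put $q_l(s)=(Tp_{\delta_l/4})(s/w_l)$. Since $1/w_l$ is an integer, $q_l\in\mathcal E(a_l,k)$, and

$$
|q_l(s)-G(\psi(s/w_l))|\le\tfrac12\delta_l\Gamma_l.
$$

Let $U_l(s)=q_l(s-w_l\mathbf 1)$ and $V_l(s)=q_l(s+w_l\mathbf 1)$. By (3) and $e^{a_lw_l}\le2$, these are within $\delta_l\Gamma_l$ of $[0,1]$-valued functions $U_l^0$ and $V_l^0$ such that

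- $U_l^0=0$ when $h\le0$, and $U_l^0=1$ when $h\ge2w_l$;
- $V_l^0=0$ when $h\le-2w_l$, and $V_l^0=1$ when $h\ge0$.

Define $H_{-1}=0$ and

$$
H_l=U_l(1-H_{l-1})+V_lH_{l-1},\qquad e_l=\frac{|H_l-\chi|}{\Gamma_0\cdots\Gamma_l}.
$$

When $h\le0$, the recursion gives $e_l\le\delta_l+(V_l^0+2\delta_l)e_{l-1}$. When $h>0$, the identity

$$
1-H_l=(1-U_l)(1-H_{l-1})+(1-V_l)H_{l-1}
$$

gives the same bound with $1-U_l^0$ in place of $V_l^0$. In both cases,

$$
e_l\le\delta_l+\big(\mathbb I[|h|<2w_l]+2\delta_l\big)e_{l-1}.
$$

Since $e_{-1}\le1$ and $\sum_l\delta_l\le8/7$, all $e_l$ are bounded by an absolute constant. Consequently $e_l\le C\delta_l+\mathbb I[|h|<2w_l]\,e_{l-1}$. If $|h|\ge2w_l$, summing from $l$ to $L$ gives $e_L\le C\delta_l=C(\varepsilon/w_l)^{3/2}$. Take the largest such $l\le L$, if there is one, and note that $\delta_L\le\varepsilon$. We find that $H=H_L\in\mathcal E(1/4,k)$ satisfies

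$$
|H(s)-\chi(s)|\le C\varrho(h(s))\,e^{s^+/4},\qquad\varrho(t)=\varepsilon+\min\{1,(\varepsilon/|t|)^{3/2}\}. \tag{4}
$$

*Step 2: a cutoff.* Let $p=p_\varepsilon-p_\varepsilon(0)$, of degree $m\le CD\log(1/\varepsilon)$. Since $G(0)=0$, we have $\|p-G\|\le2\varepsilon$. Write

$$
p(u)=\sum_ju_j\,p^{[j]}(u),\qquad p^{[j]}(u)=\int_0^1(\partial_jp)(tu)\,dt.
$$

Each $p^{[j]}$ is multilinear. The gradient bound in Lemma 1 shows that $\|\sum_jv_jp^{[j]}\|\le18m^2$ for every $v\in[0,1]^d$.

Take the map $T$ of Lemma 5 with $a=1/4$ and $n=CD/\varepsilon$, and define

$$
Z(s)=\sum_j\psi(s_j+1)\,(Tp^{[j]})(s+\mathbf 1).
$$

For fixed $s$, put $v=\psi(s+\mathbf 1)$. By linearity, $Z(s)$ is the value of $T(\sum_jv_jp^{[j]})$ at $s+\mathbf 1$. Moreover $\sum_jv_jp^{[j]}(v)=p(v)$. Hence

$$
|Z(s)-G(\psi(s+\mathbf 1))|\le2\varepsilon+Cm^2n^{-3}e^{s^+/4}\le C\varepsilon\,e^{s^+/4}.
$$

By (3), $G(\psi(s+\mathbf 1))=1$ wherever $\chi(s)=1$. Combining this with (4),

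$$
|HZ-\chi|\le|H-\chi|\,|Z|+\chi\,|Z-1|\le C\varrho(h(s))\,e^{s^+/2}. \tag{5}
$$

Both $Z$ and $\chi$ vanish when $\max_is_i\le-1$.

*Step 3: homogenization.* Define

$$
P(e^s)=\int_{\mathbb R}e^\tau\,(HZ)(s-\tau\mathbf 1)\,d\tau.
$$

The product $HZ$ is a finite linear combination of terms $\psi(s_j+1)e^{\langle\alpha,s\rangle}$, with $\alpha\in k^{-1}\mathbb Z_{\ge0}^d$ and $|\alpha|\le1/2$. With $x=e^s$, such a term contributes

$$
x_j^{1-|\alpha|}\,x^\alpha\int_{\mathbb R}e^{(1-|\alpha|)\tau}\psi(1-\tau)\,d\tau.
$$

The integral is finite. Thus $P$ is a model with no bias and only terms of order $k$.

The target has the corresponding representation

$$
f_g(e^s)=e^{h(s)}=\int_{\mathbb R}e^\tau\chi(s-\tau\mathbf 1)\,d\tau.
$$

For $s\le0$, both integrands vanish when $\tau\ge1$, and $(s-\tau\mathbf 1)^+\le\max(0,-\tau)$. By (5),

$$
|P(e^s)-f_g(e^s)|\le C\int_{-\infty}^1e^{\tau/2}\varrho(h(s)-\tau)\,d\tau\le C\varepsilon.
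$$

Continuity extends this to the closed cube. Finally, $P(y^k)$ is an ordinary polynomial of degree $k$ bounded by $C$ on the cube. Lemma 1 gives $W(P)\le C(15d)^k\le\exp(e^{CD/\varepsilon})$.

**Part (c).** The lower bound is Lemma 3 after an affine change of variables. For the upper bound, take the model from (b) with error $\varepsilon/4$ and apply Theorem 1 with $\delta=\varepsilon/4$. This gives $Q$ of degree at most $CD/\varepsilon$ within $\varepsilon/2$ of $f_g$ on $[1/2,1]^d$. The required polynomial is $2Q((\mathbf 1+x)/2)-1$. ∎

### A.3 Proof of Theorem 3

**Part (a).** The models satisfying the degree restriction form a convex set, as do those satisfying the weight restriction. By Theorem 2(a), each set misses the $\varepsilon$-ball around $f_g$ in $C([0,1]^d)$. The Hahn–Banach and Riesz theorems give, for each set, a signed measure $\nu$ of total variation one with $\int(f_g-P)\,d\nu\ge\varepsilon$ throughout that set. Take the average of the two probability measures $|\nu|$.

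**Part (b).** Let $\mathcal R$ be the mean absolute error. We may assume $\mathcal R\le1$. Put

$$
\phi(t)=P(e^t,1)-b,\qquad\Delta(t)=\phi(t)-\min(1,e^t).
$$

Parametrize the square by $x=r(e^t,1)$ for $t\le0$ and $x=r(1,e^{-t})$ for $t\ge0$, with $0<r\le1$. The area element is $re^{-|t|}\,dr\,dt$. The signed error is $b+r\Delta(t)$ on the first part and $b+re^{-t}\Delta(t)$ on the second. Equivalence of norms on affine functions gives $\int_0^1|b+rA|\,r\,dr\ge c|A|$ for all $b,A$. Therefore

$$
\int_{\mathbb R}|\Delta(t)|e^{-2|t|}\,dt\le C\mathcal R. \tag{6}
$$

The sum $\phi$ has at most $2k^2$ exponents, and by (6) it satisfies Lemma 2 with $K=C$. Hence $|\phi(t)|\le e^{C\sigma(P)}$ for complex $|t|\le2$. As in Section A.1, for every $n$ the function $\phi(\log u)$ is within $e^{C\sigma(P)}(2/3)^n$ of a polynomial of degree $n$ on $[1/2,3/2]$.

The $L^1[-1,1]$ distance from $|t|$ to the polynomials of degree $n\ge1$ is at least $cn^{-2}$ (Nikolskii, 1947). Since $\min(1,u)=(1+u-|u-1|)/2$, inequality (6) gives

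$$
C\mathcal R\ge cn^{-2}-e^{C\sigma(P)}(2/3)^n.
$$

Choose $n=\lceil C'\sigma(P)\rceil$ with $C'$ large. ∎

### A.4 Omitted Results

**Lemma 1 (Growth off the cube).** *Let $p$ have degree at most $m$, where $m\ge1$, and let $\|p\|\le1$. For $u\in[0,1]^d$, $\zeta\in\mathbb C^d$ with $\|\zeta\|_\infty\le\kappa$, and $\Gamma\ge1$,*

$$
|p(u+\zeta)|\le e^{2m\sqrt\kappa},\qquad|p(u+\Gamma\zeta)-p(u)|\le9m^2\kappa\,e^{2m\sqrt\kappa}\,\Gamma^m.
$$

*Moreover, $\|\nabla p(u)\|_1\le9m^2$, and the absolute values of the coefficients of $p$ sum to at most $(15d)^m$.*

*Proof.* Write $u_j+\zeta_j=(1+\cos(a_j+\mathrm ib_j))/2$ with $a_j,b_j$ real. The distances from $\cos(a_j+\mathrm ib_j)$ to $\pm1$ sum to $2\cosh b_j$. This sum is at most $2+4\kappa$, so $|b_j|\le2\sqrt\kappa$. The function $t\mapsto p((\mathbf 1+\cos(a+tb))/2)$ has exponential type at most $2m\sqrt\kappa$ and is bounded by one on $\mathbb R$. The Phragmén–Lindelöf bound at $t=\mathrm i$ gives the first inequality.

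For $\Gamma=1$ and $\kappa\ge m^{-2}$, the second inequality follows from the first. For $0<\kappa<m^{-2}$, the function $p(u+t\zeta)-p(u)$ is bounded by $e^2+1<9$ on $|t|\le1/(m^2\kappa)$, and Schwarz's lemma applies. The bound for $\Gamma=1$ holds with $t\zeta$ in place of $\zeta$ whenever $|t|=1$. A polynomial of degree at most $m$ grows by at most $\Gamma^m$ from that circle to $t=\Gamma$, which gives the general case.

Letting $\kappa\to0$ gives the gradient bound. Finally, $|p|\le e^{2m}$ on the unit polydisc, so each of the at most $(d+1)^m$ coefficients is at most $e^{2m}$ in absolute value. ∎

**Lemma 2 (Real exponential sums).** *Let $\phi(t)=\sum_{\nu=1}^Nc_\nu e^{\mu_\nu t}$, with $c_\nu$ real, $\mu_\nu\in[0,1]$ and $\sum_\nu|c_\nu|\le W$. Suppose $\int_{\mathbb R}|\phi(t)|e^{-2|t|}dt\le K$, where $K\ge1$. Then for all $j\ge0$,*

$$
|\phi^{(j)}(0)|\le eK\rho^{j+1},\qquad\rho=2+2\log\big(4\min\{N,\log(e+W)\}\big).
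$$

*Proof.* Dividing by $K$, assume $K=1$. Let $R(z)=\sum_\nu c_\nu/(z-\mu_\nu)$. This equals $\int_0^\infty\phi(t)e^{-zt}dt$ for $\Re z\ge2$, and $-\int_{-\infty}^0\phi(t)e^{-zt}dt$ for $\Re z\le-2$. Thus $|R|\le1$ when $|\Re z|\ge2$.

In the strip $|\Re z|\le2$, put $w=e^{\mathrm iz/2}$, so that $|w|=e^{-\Im z/2}$ and $|\arg w|\le1$. We bound $R$ there in two ways.

*Using the number of terms.* Let $w_\nu=e^{\mathrm i\mu_\nu/2}$ and $B(z)=\prod_\nu(w-w_\nu)/(w+\overline{w_\nu})$. Then $|B|\le1$, and $RB$ is holomorphic in the strip and tends to zero at infinity. The maximum principle gives $|RB|\le1$. If $\Im z\ge2\log(4N)$, then $|B|\ge(1-2|w|)^N\ge1/2$, so $|R|\le2$.

*Using the weight.* Let $A=4\log(e+W)$. On the segment $\Im z=1$ we have $|R|\le W$ and $\Re w\ge e^{-1/2}\cos1>1/4$. Hence $|R(z)e^{-Aw}|\le1$ on the boundary of the half-strip $\Im z\ge1$, and therefore inside it. It follows that $|R|\le e$ when $\Im z\ge2\log A$.

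The same bounds hold below the real axis by conjugation. Thus $|R|\le e$ on $|z|=\rho$. The claim follows from

$$
\phi^{(j)}(0)=\sum_\nu c_\nu\mu_\nu^j=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}z^jR(z)\,dz.\qquad∎
$$

**Lemma 3 (Ordinary degree).** *Let $g$ and $D$ be as in Theorem 2, and let $0<\varepsilon\le1/20$. A polynomial $Q$ within $\varepsilon$ of $f_g$ on $[-1,1]^d$ has degree $n\ge cD/\varepsilon$.*

*Proof.* Let $Q_j$ be the homogeneous parts of $Q$. For $v\in\{0,1\}^d$, put

$$
r(t)=\frac{Q(tv)-Q(0)}t=\sum_{j\ge0}Q_{j+1}(v)\,t^j.
$$

Then $|r(t)|\le1+2\varepsilon/|t|$ for $0<|t|\le1$, and $|r(t)-g(v)|\le2\varepsilon/t$ for $0<t\le1$.

Let $M=\max_{[-1,1]}|r|$. We use two classical inequalities (Timan, 1963): Bernstein's bound $|r'(t)|\le nM/\sqrt{1-t^2}$, and V. A. Markov's coefficient bound $|r^{(j)}(0)|\le n^jM$. For $|t|\ge1/(4n)$ we have $|r(t)|\le1+8n\varepsilon$. For smaller $|t|$, Bernstein's bound adds at most $M/2$. Hence $M\le2+16n\varepsilon$.

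Set $t_0=20\varepsilon$ and $\theta=nt_0$. The polynomial $v\mapsto\sum_{j<J}Q_{j+1}(v)t_0^j$ has degree at most $J$. On the Boolean cube it differs from $g$ by at most

$$
\frac1{10}+(2+\theta)\sum_{j\ge J}\frac{\theta^j}{j!}. \tag{7}
$$

The sum is at most $2^{-J}e^{2\theta}$. Taking $J=\lceil C(1+\theta)\rceil$ makes (7) at most $1/3$, so $D\le C'(1+\theta)$.

A Boolean function that depends on at least two variables is not affine. On some two-dimensional face, its mixed second difference is therefore a nonzero integer, so every affine approximation has error at least $1/4$. Taking $J=1$ in (7) gives $\theta\ge c$. The two bounds together give $D\le C\theta$. ∎

**Lemma 4 (One complex exponent).** *Let $0<\beta\le\Re z\le1/2$, $|\Im z|\le Y$ and $N\ge2$. There are complex coefficients $c_\nu(z)$, continuous in $z$, such that for all real $t$,*

$$
\Big|e^{zt}-\sum_{\nu=1}^{N-1}c_\nu(z)e^{\nu t/N}\Big|\le\frac C\beta\exp\big(-cN\beta e^{-\pi Y}\big)\max(1,e^t).
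$$

*Proof.* On the strip $0\le\Re\xi\le1$, define

$$
B(\xi)=\prod_{\nu=1}^{N-1}\frac{\sin\frac\pi2(\xi-\nu/N)}{\sin\frac\pi2(\xi+\nu/N)}.
$$

At $\xi=a+\mathrm iy$, the squared modulus of the $\nu$-th factor is

$$
1-\frac{2\sin(\pi a)\sin(\pi\nu/N)}{\cosh(\pi y)-\cos(\pi(a+\nu/N))}.
$$

So $|B|=1$ on both boundary lines, and $|B|\to1$ as $|y|\to\infty$. Since $\sum_\nu\sin(\pi\nu/N)\ge cN$, we also have $|B(z)|\le\exp(-cN\beta e^{-\pi Y})$.

For $z\notin N^{-1}\mathbb Z$, integrate

$$
\frac{B(z)}{B(\xi)}\cdot\frac{\pi e^{\xi t}}{\sin\pi(\xi-z)}
$$

around the strip. The integrand decays exponentially in $|\Im\xi|$. Its residue at $z$ is $e^{zt}$. Its other poles are the simple poles $\nu/N$, whose residues we write as $-c_\nu(z)e^{\nu t/N}$. On the boundary, $|e^{\xi t}|\le\max(1,e^t)$ and

$$
|\sin\pi(\xi-z)|^2=\sin^2(\pi\Re z)+\sinh^2(\pi\Im(\xi-z)).
$$

The boundary integral is thus at most $C\beta^{-1}|B(z)|\max(1,e^t)$. Because $B(\nu/N)=0$, the coefficients and the bound extend continuously to the excluded values of $z$. ∎

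The last lemma uses the notation $\psi$, $s^+$ and $\mathcal E(a,k)$ of Section A.2.

**Lemma 5 (Composition with a smooth step).** *There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge1$ and $n\ge C_0m$ be integers, and let $0<a\le1$. There are a power of two $k$ with*

$$
\log k\le C\big(n/a+\log\log(3d)\big)
$$

*and a linear map $T$ from real multilinear polynomials of degree at most $m$ to $\mathcal E(a,k)$, such that for all $s\in\mathbb R^d$,*

$$
|Tp(s)-p(\psi(s))|\le Cn^{-3}\|p\|\,e^{as^+}.
$$

*Proof.* We first limit the total frequency of $p(\psi(s))$, and then replace complex exponents by real ones.

*Limiting the frequency.* Let $\eta\in(a/(8n),a/(4n)]$ be a power of $1/2$. Fourier inversion for $e^{-\eta t}\psi(t)$ gives

$$
\psi(t)=\int_{\mathbb R}e^{(\eta+\mathrm iy)t}\Psi(y)\,dy,\qquad\Psi(y)=\frac1{2\pi(\eta+\mathrm iy)}\int_{-1}^1\psi'(t)e^{-(\eta+\mathrm iy)t}\,dt.
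$$

Integration by parts shows that $|\Psi(y)|\le C|\eta+\mathrm iy|^{-1}(1+|y|)^{-11}$. Let $\psi_j$ be the part of the inversion integral over $j\le|y|<j+1$. Then $\int|\Psi|\le C/\eta$, and $|\psi_j(t)|\le Cj^{-12}e^{\eta t}$ for $j\ge1$.

For $\theta\in[-\pi,\pi]$, define

$$
\omega_j(\theta)=1-(1-e^{\mathrm ij\theta})^{10},\qquad\psi^\theta=\sum_{j\ge0}\omega_j(\theta)\,\psi_j.
$$

Every frequency of the trigonometric polynomial $\omega_j$ is at least $j$. Also $|\omega_j(\theta)-1|\le|j\theta|^{10}$, so

$$
|\psi^\theta(t)-\psi(t)|\le C_1|\theta|^{10}e^{\eta t}.
$$

Let $K$ be the probability density on $[-\pi,\pi]$ proportional to $\cos^{2n}(\theta/2)$. It is a trigonometric polynomial of degree $n$, and $K(\theta)\le C\sqrt n\,e^{-n\theta^2/4}$. Set

$$
T_0p(s)=\int_{-\pi}^\pi p(\psi^\theta(s))\,K(\theta)\,d\theta.
$$

Apply Lemma 1 with $u=\psi(s)$, $\kappa=C_1|\theta|^{10}$ and $\Gamma=e^{\eta s^+}$. For large $C_0$ we have $2m\sqrt\kappa\le n\theta^2/8$ on $[-\pi,\pi]$. Since $\eta m\le a$,

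$$
\begin{aligned}
|T_0p(s)-p(\psi(s))|&\le Cm^2\|p\|\,e^{as^+}\sqrt n\int_{\mathbb R}|\theta|^{10}e^{-n\theta^2/8}\,d\theta\\
&\le Cn^{-3}\|p\|\,e^{as^+}.
\end{aligned}\tag{8}
$$

Consider a monomial $u_S=\prod_{i\in S}u_i$ with $1\le|S|\le m$. In the absolutely convergent expansion of $T_0u_S$, the product $\prod_{i\in S}\psi_{j_i}(s_i)$ has coefficient $\int K\prod_{i\in S}\omega_{j_i}$. This coefficient has modulus at most $1025^m$, and it vanishes if $\sum_ij_i>n$. Therefore

$$
T_0u_S(s)=\int\prod_{i\in S}e^{(\eta+\mathrm iy_i)s_i}\,d\mu_S(y), \tag{9}
$$

where the complex measure $\mu_S$ has total variation at most $(C/\eta)^m$ and is concentrated on the set $\sum_i\lfloor|y_i|\rfloor\le n$.

*Replacing the exponents.* For $y$ in that set, put

$$
a_i=2\eta\,(1+\lfloor|y_i|\rfloor),\qquad z_i=(\eta+\mathrm iy_i)/a_i.
$$

Then

$$
\sum_{i\in S}a_i\le2\eta(m+n)\le a,\qquad\frac1{4n}\le\Re z_i\le\frac12,\qquad|\Im z_i|\le\frac{4n}a.
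$$

Apply Lemma 4 to each factor in (9), with $t=a_is_i$ and $N$ a power of two. The factor has modulus at most $\max(1,e^{a_is_i})$. Its replacement has error at most $\delta\max(1,e^{a_is_i})$, where

$$
\delta=Cn\exp\big(-cNn^{-1}e^{-4\pi n/a}\big).
$$

If $\delta\le1$, the product of the replacements has error at most $2^m\delta\,e^{as^+}$. Its exponent vectors are nonnegative, have coordinate sum at most $a$, and lie in $k^{-1}\mathbb Z^d$ for $k=N/\eta$.

Define $Tu_S$ as the real part of the integral of this product against $\mu_S$. Put $T1=1$ and extend linearly. Then $Tp\in\mathcal E(a,k)$, and the coefficient bound in Lemma 1 gives

$$
|Tp(s)-\Re\,T_0p(s)|\le(Cd/\eta)^m\,\delta\,\|p\|\,e^{as^+}.
$$

Take $N$ to be the least power of two above $C'n^2e^{4\pi n/a}\log(3dn/a)$, with $C'$ large. Then $(Cd/\eta)^m\delta\le n^{-3}$, and $k=N/\eta$ is a power of two of the stated size. Since $p(\psi(s))$ is real, combining this estimate with (8) completes the proof. ∎
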